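\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Price Instability in Plain Presentations with Two Sellers: A Short Proof of a Theorem of Friedler, Fu, Karlin and Tang}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When prices are visible but products are costly to inspect, sellers compete to be inspected first. Friedler, Fu, Karlin and Tang showed that this competition leaves two sellers with no pure equilibrium, symmetric or not, if the buyer's values are i.i.d.\ from a continuous distribution on $[V,V+1]$, $V\ge 2$, and the inspection cost satisfies $0<c<\E[v]-V$. We give a short proof under the same assumptions. Each seller can earn more than half of the rival's price, capped at $V+1$. Multiplying the two guarantees makes the product of the market shares exceed $1/4$, which is impossible. The proof needs no demand formula, no derivatives, and no lemma that the buyer always purchases. Under the same assumptions on values and cost, and for any number $m\ge2$ of sellers, we also shorten the proof of their characterization of the symmetric equilibrium prices that a platform can implement by making one seller prominent.
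\end{abstract}

\section{Introduction}

A shopper on an online marketplace can read a list of prices at a glance. Finding out how well an offer suits her takes longer, so she starts with the cheap offers and often stops before she has seen them all. A seller therefore has much to gain from being slightly cheaper than a rival, and prices may never settle.

\citet{FFKT25} study this tension in a model motivated by Amazon's Buy Box. The buyer's values for the sellers are i.i.d.\ on $[V,V+1]$, and learning one of them costs $c$. Their main results assume $V\ge2$ and $0<c<\E[v]-V$. In a \emph{plain presentation}, where all sellers are treated alike, two sellers have no pure equilibrium (their Theorem~1). If instead the platform waives the inspection cost of one \emph{prominent} seller, the symmetric equilibrium prices it can implement form an explicit, possibly empty, interval (their Theorem~4).

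The first result has the more delicate proof, which proceeds in four steps. An undercutting argument excludes equal prices. A lemma shows that in equilibrium the buyer always purchases. Demand at unequal prices is then computed as a function of the price difference. Finally, this function is squeezed between two curves, and equating their slopes determines the market shares and gives a contradiction.

\paragraph{Our Contributions.}
We replace these four steps with one observation: \emph{under the assumptions above, a seller can earn more than half of the rival's price}, once that price is capped at $V+1$. A positive price of at most $2$ should be undercut slightly, which wins more than half of the market. A higher price should be undercut by $1$, which wins all of it. A zero price leaves room for some positive revenue. So at an equilibrium with capped prices $q_1,q_2$ and demands $D_1,D_2$,
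\[
q_1D_1>q_2/2 \qquad\text{and}\qquad q_2D_2>q_1/2 .
\]
Hence $D_1D_2>1/4$, although $D_1+D_2\le1$. This proves the non-existence theorem (Theorem~\ref{thm:main}), treating equal and unequal prices together.

Dispensing with the lemma that the buyer always purchases has a further benefit. Its printed proof bounds the lowest of $m$ equilibrium prices by $(m+1)/(m-1)$ and needs this bound to be below $2$, whereas for two sellers it equals $3$. Our argument covers every $V\ge2$ without that step.

We also prove the interval characterization, for $m\ge2$ sellers and the same assumptions on $V$ and $c$ (Theorem~\ref{thm:interval}). The gain here is more modest. We keep the original plan, but write a deviating seller's demand as a single probability, which lets one short argument replace a reduction theorem and two lemmas. Neither proof relies on any result of \citet{FFKT25}.

\subsection*{Related Works}

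The closest work is \citet{FFKT25}, to whom the model and both theorems are due. Their non-existence proof adapts a technique of \citet{AZ22} from the study of consumer information. We know of no other proof of that theorem. Our two main deviations already occur in their paper, for other purposes. The slight undercut is what excludes equal prices there, and the undercut by $1$ is used, following \citet{AZ22}, to show that the buyer always purchases. What we add is to aim both deviations at the common target of half the rival's price, and to multiply the resulting inequalities. This is a multiplicative version of the familiar fact that a player in a symmetric constant-sum game secures half of the total by copying the opponent.

The model descends from \citet{PS85}, where inspection is free, and \citet{Wol86}, where prices must be discovered by search. The difficulty caused by visible prices and independent values was noted by \citet{AZ11}, and \citet{Arm17} discusses the failure of pure equilibrium. The buyer's optimal policy is due to \citet{Wei79}. Its description as a static choice (Lemma~\ref{lem:choice}) is due to \citet{KWW16}, \citet{Arm17} and \citet{CDK18}; we include the proof. More recently, \citet{LL26} study a platform that personalizes search orders and costs, with prices hidden until inspection and attention restricted to symmetric equilibria.

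\subsection*{Organization}

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:plain} contains the whole proof of the non-existence theorem. Section~\ref{sec:prominence} turns to prominence mechanisms, and its proofs are in the appendix.

\section{Model and Preliminaries}
\label{sec:prelim}

There are $m\ge2$ sellers and a buyer who wants at most one item. Seller $i$ posts a visible price $p_i\ge0$. The buyer's values $v_1,\dots,v_m$ are independent draws from a continuous distribution $F$ whose support has endpoints $V$ and $V+1$. She must learn $v_i$ before buying from seller $i$, and doing so costs $c$. At most one seller is \emph{prominent}, meaning that she sees this seller's value for free. In a \emph{plain presentation} nobody is prominent.

\paragraph{Assumptions of Non-degeneracy.}
Let $\theta$ solve $\E[(v-\theta)^+]=c$, where $v\sim F$. Unless stated otherwise, we assume
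\[
V\ge2 \qquad\text{and}\qquad 0<c<\bar c:=\E[v]-V .
\]
The condition on $c$ says that $V<\theta<V+1$. In particular, $0<F(\theta)<1$.

\paragraph{Optimal Sequential Search.}
As in \citet{FFKT25}, the buyer follows the index policy of \citet{Wei79}. Every option carries a \emph{tag}. Seller $i$ has tag $\theta-p_i$ before inspection and $v_i-p_i$ afterwards, and a prominent seller counts as inspected from the start. The option of leaving has tag $0$. The buyer repeatedly selects an option with the largest tag. If it is an uninspected seller, she inspects that seller. Otherwise she buys or leaves, as the option dictates. Ties may be broken arbitrarily, except in Theorem~\ref{thm:interval}, where they are broken uniformly at random.

Write $w_i:=\min(v_i,\theta)$. Give leaving the score $\kappa_0:=0$, and give seller $i$ the score
\[
\kappa_i:=\begin{cases} v_i-p_i & \text{if $i$ is prominent},\\ w_i-p_i & \text{otherwise.}\end{cases}
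\]

\begin{lemma}[\citealp{KWW16,Arm17,CDK18}]
\label{lem:choice}
The buyer's final choice has the largest score among all options.
\end{lemma}

\begin{proof}
The tag of an option $j$ is never below $\kappa_j$. The score of the final choice equals its tag at one of the moments when it was selected, either for inspection or at the end. At that moment its tag was the largest.
\end{proof}

\paragraph{Equilibria.}
The \emph{demand} $D_i$ is the probability that the buyer purchases from seller $i$, who earns $p_iD_i$. A price profile is a \emph{pure equilibrium} if no seller can earn more by changing price unilaterally. By Lemma~\ref{lem:choice}, a price above $V+1$ sells nothing. So seller $i$ earns $q_iD_i$, where $q_i:=\min(p_i,V+1)$ is the \emph{capped price}.

\section{Non-Existence of Pure Equilibria with Two Sellers}
\label{sec:plain}

\begin{theorem}[\citealp{FFKT25}, Theorem 1]
\label{thm:main}
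Let $V\ge2$ and $0<c<\bar c$. A plain presentation with two sellers has no pure equilibrium.
\end{theorem}

The idea is to measure each seller's revenue against the \emph{other} seller's price.

\begin{lemma}
\label{lem:half}
In the setting of Theorem~\ref{thm:main}, if one seller's capped price is $q$, then the other seller has a price that earns strictly more than $q/2$.
\end{lemma}

\begin{proof}
Say $q=q_2$. By Lemma~\ref{lem:choice}, seller $1$ sells whenever $\kappa_1>\max(\kappa_2,0)$.
\begin{itemize}
\item \textbf{Case $q>2$.} Post $q-1$. Almost surely $w_1>V$, and then
\begin{equation}
\label{eq:all}
\kappa_1>V+1-q=\max(V+1-p_2,\,0)\ge\max(\kappa_2,0).
\end{equation}
So seller $1$ earns $q-1>q/2$.

\item \textbf{Case $0<q\le2$.} Here $p_2=q\le V$, so $\kappa_2\ge0$. Any price below $q$ therefore sells whenever $w_1\ge w_2$. This has probability $\frac12+\frac12\Prob[w_1=w_2]>\frac12$, since $w_1$ and $w_2$ are i.i.d.\ with an atom at $\theta$. A price close enough to $q$ earns more than $q/2$.

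\item \textbf{Case $q=0$.} Post any $\delta\in(0,\theta-V)$. It sells whenever $v_1\ge\theta$ and $v_2<\theta-\delta$, which has positive probability. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At an equilibrium, Lemma~\ref{lem:half} gives $q_1D_1>q_2/2$ and $q_2D_2>q_1/2$. Multiplying,
\[
q_1q_2\,D_1D_2>q_1q_2/4 .
\]
But $D_1+D_2\le1$ implies $D_1D_2\le1/4$, a contradiction.
\end{proof}

The proof shows what the assumption $V\ge2$ is for. The slight undercut works against positive prices up to $V$, the undercut by $1$ works against prices above $2$, and the assumption makes these two ranges meet.

The condition $c<\bar c$ is not repeated in the original statement of the theorem. It is one of that paper's non-degeneracy assumptions, and enters its proof through its Proposition~2. It cannot be dropped. If $c\ge\bar c$, then $w_1=w_2=\theta$ always, the dearer seller sells nothing, and $(0,0)$ is an equilibrium.

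\section{Prominence Mechanisms}
\label{sec:prominence}

A \emph{prominence mechanism} sees the prices and selects at most one prominent seller, possibly at random and independently of the values. The sellers know the mechanism when they set their prices. The argument of Section~\ref{sec:plain} applies at once to mechanisms that favor the lower price.

\begin{corollary}
\label{cor:lpf}
Let $V\ge2$ and $0<c<\bar c$. With two sellers, a mechanism that never makes the strictly dearer seller prominent has no pure equilibrium.
\end{corollary}

This includes the Lowest Price First mechanism of \citet[Proposition~3(b)]{FFKT25}.

\subsection{Implementable Prices}

\begin{definition}[\citealp{FFKT25}]
A mechanism is \emph{standard} if permuting the prices permutes the selection probabilities in the same way, and if at each of its symmetric equilibria it selects some seller with probability $1$. The set $T(c)$ of \emph{implementable} prices consists of all $t$ such that $(t,\dots,t)$ is an equilibrium of some standard mechanism.
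\end{definition}

The worst that a mechanism can do to a deviating seller is to make a rival prominent. If seller $1$ departs from a common price $t\le V$ by $x\ne0$ and seller $2$ is made prominent, seller $1$'s demand will be
\begin{equation}
\label{eq:D}
\D_c(x):=\Prob\bigl[\,w_1-x>\max(v_2,w_3,\dots,w_m)\,\bigr].
\end{equation}
This is the function that \citet[Lemma~3]{FFKT25} give by piecewise integrals. The appendix checks that the two agree, although our proof uses only~\eqref{eq:D}.

\begin{theorem}[\citealp{FFKT25}, Theorem 4]
\label{thm:interval}
Let $m\ge2$, $V\ge2$ and $0<c<\bar c$, and let the buyer break ties uniformly at random. Define
\[
t^*(c):=\sup_{x>0}\frac{x\,\D_c(x)}{\frac1m-\D_c(x)},
\qquad
\bar t(c):=\inf_{x<0:\ \D_c(x)>1/m}\ \frac{-x\,\D_c(x)}{\D_c(x)-\frac1m}.
\]
Then $T(c)=\{t: t^*(c)\le t\le\bar t(c)\}$. In particular, $T(c)$ is non-empty if and only if $t^*(c)\le\bar t(c)$.
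\end{theorem}

The undercut by $1$ excludes every common price above $2$. At the remaining prices the option of leaving is irrelevant, and each deviation $x$ imposes one linear inequality on $t$. Solving these inequalities, and attaining the solutions with a mechanism that dictates the price, are both ideas of \citet{FFKT25}.

\section{Conclusion}

For two sellers with $V\ge2$ and $0<c<\bar c$, prices are unstable in a plain presentation because each seller can secure more than half of the other's capped price, and the market is too small to honor both guarantees. Seeing this requires no description of how demand varies with price. The argument does not address mixed equilibria, the range $V<2$, or asymmetric equilibria among three or more sellers.

\appendix
\section{Omitted Proofs from Section~\ref{sec:prominence}}

\begin{proof}[Proof of Corollary~\ref{cor:lpf}]
It suffices to check that Lemma~\ref{lem:half} still holds. Its first and third cases use only the bounds $w_i-p_i\le\kappa_i\le v_i-p_i$, which are valid whoever is prominent. In the second case seller $1$ is strictly cheaper, so seller $2$ is not prominent, and prominence can only raise $\kappa_1$.
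\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
For $t\ge0$, consider the condition
\begin{equation}
\label{eq:star}
(t+x)\,\D_c(x)\le t/m\qquad\text{for all }x\ne0 .
\end{equation}
We show that it is equivalent to implementability, and then solve it for $t$.

\emph{Necessity.} Let $(t,\dots,t)$ be an equilibrium of any mechanism, and let $q=\min(t,V+1)$. Some seller, say seller $1$, has demand at most $1/m$ and so earns at most $q/m$. Inequality~\eqref{eq:all} holds against each rival, whoever is prominent. So if $q>2$, posting $q-1$ would earn $q-1>q/m$. Hence $t=q\le2\le V$, and every rival's score is nonnegative.

Now let seller $1$ post $t+x\ge0$. Then $\kappa_1\ge w_1-t-x$, and at most one rival is prominent. Since the values are i.i.d., $\kappa_1$ strictly exceeds all rivals' scores with probability at least $\D_c(x)$, and in that event seller $1$ sells. This gives~\eqref{eq:star} when $t+x\ge0$. When $t+x<0$ the inequality is trivial.

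\emph{Sufficiency.} Assume~\eqref{eq:star}. Since $\D_c(-1)=1$, we get $t-1\le t/m$, so $t\le2\le V$. Let the mechanism select uniformly among the sellers who post exactly $t$, or among all sellers if none does. This mechanism is standard. At $(t,\dots,t)$ the buyer almost surely purchases, so by symmetry each seller earns $t/m$.

If a seller moves to $t+x$ with $x\ne0$, a rival becomes prominent. The deviator ties with a rival with probability zero, because $F$ is continuous and the only atom of $w_i$ is $\theta$. By Lemma~\ref{lem:choice} the deviator's demand is $\D_c(x)$, and by~\eqref{eq:star} the move does not pay.

\emph{Solving for $t$.} Rewrite~\eqref{eq:star} as $t\bigl(\frac1m-\D_c(x)\bigr)\ge x\,\D_c(x)$. For $x>0$ we have
\[
\D_c(x)\le\Prob\Bigl[w_1>\max_{j\ge2}w_j\Bigr]<\frac1m ,
\]
by symmetry and because all the $w_j$ tie with positive probability. So the constraints with $x>0$ say that $t\ge t^*(c)$. A constraint with $x<0$ holds automatically if $\D_c(x)\le1/m$, and the remaining ones say that $t\le\bar t(c)$.
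\end{proof}

\paragraph{Agreement with the original formula for $\D_c$.}
For $x>0$, the event in~\eqref{eq:D} says that $Y:=\max_{j\ge2}v_j$ satisfies $Y<\theta-x$ and $v_1>Y+x$. Thus $\D_c(x)=0$ for $x\ge\theta-V$, and otherwise
\[
\D_c(x)=\int_V^{\theta-x}\bigl(1-F(v+x)\bigr)\,\dd F^{m-1}(v).
\]
For $x<0$, beating seller $2$ means that $v_2<\theta-x$ and $v_1>v_2+x$. The other $m-2$ rivals are then beaten surely if $v_1>\theta+x$, and with probability $F^{m-2}(v_1-x)$ otherwise. Thus
\[
\D_c(x)=\int_V^{\theta-x}\left[1-F\bigl(\max(\theta,v_2)+x\bigr)+\int_{v_2+x}^{\max(\theta,v_2)+x}F^{m-2}(v_1-x)\,\dd F(v_1)\right]\dd F(v_2),
\]
which equals $1$ for $x\le-1$. These are the four branches in Lemma~3 of \citet{FFKT25}.

\end{document}
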